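# A GEOMETRIC CRITERION FOR THE MAXIMUM PRINCIPLE FOR WAVE EQUATIONS ON CLOSED MANIFOLDS WITH COUPLED END POINTS

Claude

*Autonomous unpublished manuscript*

## Foreword

Frankowska's maximum principle for semilinear systems with a constraint $(y(0),y(T))\in K$ requires a certain set to be open modulo a compact set. We determine when this holds for wave equations with distributed control on a compact manifold without boundary. Here $K$ is the zero set of a $C^1$ submersion whose derivative is pseudodifferential of order zero. The answer is a condition along geodesics. It is necessary and sufficient for the maximum principle to hold in all problems that share a given linearization up to compact terms.

For periodic problems with a fixed control region and no first order terms, the principle holds in this sense for every period if all geodesics meet the region. Otherwise it holds for at most countably many periods, which are determined by counting conjugate points modulo 4.

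## 1. Introduction

Periodic regimes and other two-point conditions in the control of vibrating systems lead to constraints of the form

$$y'=Ay+f(t,y,u),\qquad u(t)\in U,\qquad (y(0),y(T))\in K .$$

In infinite dimension an optimal process need not satisfy the maximum principle. Frankowska [10] proved that it does when a certain sum of three sets is open modulo a compact set (see also [9]). The three sets come from the linearized reachable set, the tangent cone to $K$, and the graph of the linearized solution operator. In the cases verified in [10], $K$ is a product and openness comes from the first two sets. What does the graph contribute when the two ends are coupled?

Li and Yong [17] treated coupled convex constraints under a finite codimension hypothesis. Linear-convex periodic problems were studied under stabilizability or closed range hypotheses in [3], [4]. Liu, Lü and Zhang [18] (see also [19]) expressed finite codimension through a priori estimates. For waves with fixed ends they identified it with the geometric control condition of [5]. Resonance in periodic hyperbolic problems is studied in [14] in one space dimension and in [16], [20] for partially damped systems. We know of no geometric characterization for controlled waves with coupled ends in higher dimension.

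We give one on closed manifolds, for smooth constraints with pseudodifferential derivative. Its simplest case is the $T$-periodic problem for

$$v_{tt}-\Delta v=F(t,x,v)+b(x)u,$$

where $u$ ranges over a bounded set whose closed convex hull has interior. Frankowska's condition then holds if and only if every geodesic has one of two properties:

- it meets $\{b\ne0\}$, at any time whatever;
- for some $n$, it and all nearby geodesics are $nT$-periodic, and its number of conjugate points in $(0,nT]$ is not divisible by 4.

When the criterion fails, the maximum principle itself fails for some problem with the same linearization up to compact terms.

The proof reduces the question to an operator built from pseudodifferential operators and the wave group. Such operators belong to the theory of Antonevich and Lebedev [1] and of Savin, Schrohe and Sternin [21]; Boltachev and Savin have used them for uncontrolled two-point problems. The ellipticity condition of [21] is sufficient for the Fredholm property. We need a one-sided criterion that is also necessary, including on open sets of closed geodesics. The alternative between periodic and aperiodic flow goes back to Duistermaat and Guillemin [8] and Helton [12]; see also [15]. Testing on bounded solutions along orbits is an idea of Mañé (see [6]), and the passage through polynomially bounded solutions follows Shnol.

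Section 2 puts Frankowska's condition in dual form and constructs the counterexamples. The geometric criterion is proved in Section 3. Section 4 treats periodic and other constraints.

## 2. Openness modulo a compact set for smooth end point constraints

Consider the problem

$$\text{minimize }\ \varphi(y(0),y(T))+\int_0^T\ell(t,y(t),u(t))\,dt \tag{2.1}$$

over the mild solutions of

$$y'=Ay+f(t,y,u),\qquad u:[0,T]\to U\text{ measurable},\qquad (y(0),y(T))\in K, \tag{2.2}$$

where

- $A$ generates a $C_0$-group on a separable real Hilbert space $E$, and $U$ is a separable metric space;
- $\varphi$ is $C^1$, and $f,\ell$ are continuous and Fréchet differentiable in $y$;
- uniformly in $(t,u)$, the functions $f,\ell$ grow at most linearly in $y$ and are Lipschitz in $y$ on bounded sets;
- $K=g^{-1}(0)$, where $g$ is a $C^1$ map from $E\times E$ to a Hilbert space $Y$.

We fix $\mathbf z=(z_0,z_1)\in K$ and assume that $G=(G_0,G_1)=g'(\mathbf z)$ is onto. By Lyusternik's theorem, the contingent cone at $\mathbf y\in K$ near $\mathbf z$ is $T_K(\mathbf y)=\ker g'(\mathbf y)$, and Clarke's normal cone at $\mathbf z$ is $\operatorname{Im}G^*$. Closed unit balls are denoted by $\mathbb B$.

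A *process through $\mathbf z$* is a solution $(z,\bar u)$ of (2.2) with end points $\mathbf z$ such that $f_y(t,\cdot,\bar u(t))$ and $\ell_y(t,\cdot,\bar u(t))$ are continuous at $z(t)$ for almost all $t$. Let $S_z(t,s)$ be the solution operator of $A+f_y(t,z(t),\bar u(t))$, and set

$$W(t)=\overline{co}\,f(t,z(t),U)-f(t,z(t),\bar u(t)),$$

$$\Sigma=\Big\{\Big(w_0,\ S_z(T,0)w_0+\int_0^TS_z(T,t)w(t)\,dt\Big):\ w_0\in\mathbb B,\ w(t)\in W(t)\text{ measurable}\Big\}.$$

Condition (3.7) of [10] asks for $\varepsilon,\gamma>0$ and a compact $Q\subset E\times E$ such that

$$\varepsilon\mathbb B\subset cl\big(\Sigma-\overline{co}(T_K(\mathbf y)\cap\gamma\mathbb B)+Q\big)\quad\text{for all }\mathbf y\in K\text{ near }\mathbf z. \tag{F}$$

The process satisfies the *maximum principle* if there are $\lambda\ge0$ and $\zeta\in Y$, not both zero, and a mild solution of

$$-p'=(A+f_y)^*p+\lambda\ell_y,\qquad (-p(0),p(T))=\lambda\varphi'(\mathbf z)+G^*\zeta,$$

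such that $\bar u(t)$ minimizes $\langle p(t),f(t,z(t),\cdot)\rangle+\lambda\ell(t,z(t),\cdot)$ on $U$ for almost all $t$.

**THEOREM 2.1** (Frankowska [10, Theorem 3.1]). *An optimal process through $\mathbf z$ that satisfies (F) satisfies the maximum principle.*

The statement in [10] has $\ell=0$. The general case follows by adding a scalar state variable, whose two end values are absorbed by $Q$.

**DEFINITION 2.2.** Let $H$ be a separable Hilbert space. Let $P:[0,T]\to\mathcal L(E)$ and $B:[0,T]\to\mathcal L(H,E)$ be norm continuous.

i) A process has *principal part* $(P,B)$ if there is $r>0$ such that, for almost all $t$, the operator $f_y(t,z(t),\bar u(t))-P(t)$ is compact and, for some compact set $Q_t$,

$$rB(t)\mathbb B\subset W(t)+Q_t,\qquad W(t)\subset r^{-1}B(t)\mathbb B+Q_t. \tag{2.3}$$

ii) Let $S_P$ be the solution operator of $A+P(t)$, and put $p_\zeta(t)=S_P(T,t)^*G_1^*\zeta$. A *singular sequence* is a weakly null sequence of unit vectors $\zeta_j\in Y$ such that

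$$G_0^*\zeta_j+p_{\zeta_j}(0)\to0,\qquad \int_0^T\|B(t)^*p_{\zeta_j}(t)\|^2dt\to0. \tag{2.4}$$

*Remark.* The inclusions (2.3) hold when $f=f_0(t,y)+B(t)u$ and $U\subset H$ is a bounded set whose closed convex hull has interior. The set $U$ need not be convex.

**PROPOSITION 2.3.** *A process through $\mathbf z$ with principal part $(P,B)$ satisfies (F) if and only if there is no singular sequence.*

**PROPOSITION 2.4.** *Suppose that some singular sequence satisfies $B^*p_{\zeta_j}\to0$ uniformly on $[0,T]$. Then there is a problem (2.1)–(2.2), with the given $A$ and $K$, affine $f$ and convex cost, whose unique optimal process passes through $\mathbf z$, has principal part $(P,B)$ and violates the maximum principle.*

The first proposition is a two-point analogue of the estimates in [18], [19]. The second uses the classical obstruction of a range that is not closed.

**Proof of Proposition 2.3.** Write $h_C$ for the support function of a set $C$. By measurable selection,

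$$h_\Sigma(\xi_0,\xi_1)=\|\xi_0+S_z(T,0)^*\xi_1\|+\int_0^Th_{W(t)}(S_z(T,t)^*\xi_1)\,dt .$$

By Duhamel's formula and dominated convergence, $S_z(T,t)-S_P(T,t)$ maps weakly null sequences to null sequences, so it is compact. The sets $W(t)$ are uniformly bounded and contain $0$. Support functions of compact sets tend to zero along weakly null sequences. Hence (2.3) and dominated convergence show that, for $\zeta_j\rightharpoonup0$, condition (2.4) is equivalent to $h_\Sigma(G^*\zeta_j)\to0$.

If (F) holds, then taking $\mathbf y=\mathbf z$ gives

$$\varepsilon\|G^*\zeta\|\le h_\Sigma(G^*\zeta)+h_Q(G^*\zeta).$$

Since $G^*$ is bounded below, there is no singular sequence.

Suppose that (F) fails. Let $Q_j$ be the unit balls of increasing finite dimensional subspaces with dense union in $E\times E$. The separation theorem gives $\mathbf y_j\to\mathbf z$ in $K$ and unit vectors $\xi_j$ with

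$$h_\Sigma(\xi_j)+\|\Pi_j\xi_j\|+h_{Q_j}(\xi_j)\le1/j,$$

where $\Pi_j$ is the orthogonal projection on $\ker g'(\mathbf y_j)$. All three terms are nonnegative, so $\xi_j\rightharpoonup0$. Moreover $\Pi_j\to I-G^*(GG^*)^{-1}G$ in norm. Thus $\xi_j=G^*\zeta_j+o(1)$ with $\zeta_j=(GG^*)^{-1}G\xi_j\rightharpoonup0$. After normalization, $(\zeta_j)$ is singular. ∎

**Proof of Proposition 2.4.** The function

$$z(t)=e^{tA}\big((1-t/T)z_0+(t/T)e^{-TA}z_1\big)$$

solves $z'=Az+f_0(t)$ with $f_0$ continuous. Choose a compact injective self-adjoint operator $C$ on $E$, and define $\tilde B(t)=(B(t),C)$ on $\tilde H=H\times E$. Let $U$ be the unit ball of $\tilde H$, and put

$$f(t,y,u)=f_0(t)+P(t)(y-z(t))+\tilde B(t)u .$$

The process $(z,0)$ has principal part $(P,B)$. Define

$$L:Y\to E\times C([0,T];\tilde H),\qquad L\zeta=\big(G_0^*\zeta+p_\zeta(0),\ \tilde B^*p_\zeta\big).$$

If $L\zeta=0$, then $p_\zeta=0$ and $G^*\zeta=0$. So $L$ is injective. The operators $CS_P(T,t)^*$ are compact and norm continuous in $t$, so $L\zeta_j\to0$. Hence the range of $L$ is not closed. Pick $\eta=(\eta_0,\eta_1)\in\overline{\operatorname{Im}L}\setminus\operatorname{Im}L$.

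For a solution $(y,u)$ of (2.2), put $w=y-z$ and $N=\|w(0)\|+\|u\|_{L^1}$. Then $\|w(T)\|=O(N)$, and $g$ vanishes at both $\mathbf z$ and $\mathbf z+(w(0),w(T))$. Therefore, for each fixed $\zeta$,

$$\langle L\zeta,(w(0),u)\rangle=\langle\zeta,G(w(0),w(T))\rangle=o(N)\quad\text{as }N\to0,$$

uniformly over such solutions. Approximating $\eta$ by elements $L\zeta$, we obtain

$$|\langle\eta,(w(0),u)\rangle|\le N\delta(N)$$

for some continuous nondecreasing function $\delta$ with $\delta(0)=0$.

The function $\psi(s)=s^2+\int_0^{2s}\delta$ is convex and $C^1$, with $\psi(0)=\psi'(0)=0$. Set

$$\varphi(y_0,y_1)=\langle\eta_0,y_0-z_0\rangle+\psi(2\|y_0-z_0\|),\qquad \ell(t,u)=\langle\eta_1(t),u\rangle+T^{-1}\psi(2T\|u\|).$$

By Jensen's inequality the cost of $(y,u)$ is at least $\psi(N)-N\delta(N)\ge N^2$. So $(z,0)$ is the unique optimal process.

For this process the maximum principle would give $\lambda\eta+L\zeta=0$. The choice of $\eta$ forces $\lambda=0$, and injectivity of $L$ then forces $\zeta=0$. ∎

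## 3. Maximum principle for wave equations with coupled end points

Let $M$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d$. Put

$$\mathcal H=L^2(M),\qquad\Lambda=(1-\Delta)^{1/2},\qquad E=\mathcal H\times\mathcal H,\qquad A=\begin{pmatrix}0&\Lambda\\-\Lambda&0\end{pmatrix}.$$

We complexify when convenient. With $e_\pm=(1,\mp i)/\sqrt2$ we have $e^{tA}(\phi e_\pm)=(e^{\mp it\Lambda}\phi)e_\pm$.

Let $\Phi^t$ be the geodesic flow on $\Omega=S^*M$, identified with the unit tangent bundle. For $\rho\in\Omega$, let $\nu(\tau,\rho)$ be the number of times in $(0,\tau]$ conjugate to $0$ along the geodesic issued from $\rho$, counted with multiplicity.

Let $\Psi$ be the norm closure of the classical pseudodifferential operators of order zero. We use four standard facts.

**(a) Symbols and Egorov's theorem** [13], [21]. The principal symbol $\sigma:\Psi\to C(\Omega)$ is a surjective $*$-homomorphism whose kernel consists of the compact operators. For $D\in\Psi$, the operator $e^{it\Lambda}De^{-it\Lambda}$ lies in $\Psi$, is norm continuous in $t$, and has symbol $\sigma(D)\circ\Phi^t$.

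**(b) Wave packets.** For each $\rho\in\Omega$ there is a weakly null sequence of unit vectors $\phi_j$ such that $D\phi_j=\sigma(D)(\rho)\phi_j+o(1)$ for all $D\in\Psi$. Packets at distinct points are asymptotically orthogonal.

**(c) Defect measures** [11]. Given countably many weakly null sequences $(\phi_j^I)_j$, there is a positive Hermitian matrix of measures $(\mu_{IJ})$ on $\Omega$ such that, along a subsequence, $\langle D\phi_j^I,\phi_j^J\rangle\to\int\sigma(D)\,d\mu_{IJ}$ for all $D\in\Psi$.

**(d) The wave group at a period** [8]. Let $\tau>0$, and suppose that $\Phi^\tau$ is the identity on a connected open set $O$. Then $i^{\nu}=i^{\nu(\tau,\rho)}$ is constant on $O$. If $D\in\Psi$ and $\operatorname{supp}\sigma(D)\subset O$, the products of $D$ and $e^{-i\tau\Lambda}-i^{-\nu}$, in either order, are compact.

Fact (d) is the microlocal form of the symbol computation in [8]. Over $O$, the Fourier integral operator $e^{-i\tau\Lambda}$ is pseudodifferential. Its symbol reduces to the Maslov factor because $\Lambda$ has zero subprincipal symbol.

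**Assumption.** From now on $Y=\mathcal H^m$ and $H=\mathcal H^{m'}$, and the real operators $G_0$, $G_1$, $P(t)$, $B(t)$ are matrices with entries in $\Psi$.

Set $\theta=\Phi^T$, $\rho_k=\theta^k\rho$, $P_\pm(t)=e_\pm^*P(t)e_\pm$, and

$$\alpha_\pm(t,\rho)=\exp\Big(-\int_0^t\overline{\sigma(P_\pm(\tau))(\Phi^{\pm\tau}\rho)}\,d\tau\Big).$$

**DEFINITION 3.1.** A point $\rho\in\Omega$ is a *Zoll point of order $n$* if $n\ge1$ is the least integer such that $\theta^n$ is the identity near $\rho$.

An *abnormal ray* is a point $\rho\in\Omega$ together with a bounded nonzero sequence $x_k=(p_k^+,p_k^-,\zeta_k)\in\mathbb C\times\mathbb C\times\mathbb C^m$ such that, for all $k\in\mathbb Z$,

$$-p_k^+e_+-p_k^-e_-=\sigma(G_0)(\rho_k)^*\zeta_k, \tag{3.1}$$

$$\alpha_+(T,\rho_{k-1})\,p^+_{k-1}e_++\alpha_-(T,\rho_{k+1})\,p^-_{k+1}e_-=\sigma(G_1)(\rho_k)^*\zeta_k, \tag{3.2}$$

$$p_k^\pm\,\sigma(B(t))(\Phi^{\pm t}\rho_k)^*e_\pm=0\qquad(0\le t\le T). \tag{3.3}$$

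If $\rho$ is a Zoll point of order $n$, we also require

$$x_{k+n}=i^{\nu(nT,\rho)}x_k\qquad(k\in\mathbb Z). \tag{3.4}$$

In words, two adjoint signals leave each $\rho_k$ at time $0$ and reach $\rho_{k\pm1}$ at time $T$. They obey the transversality condition at both ends, and the control does not see them.

**THEOREM 3.2.** *Under the assumptions above, the following are equivalent.*

*i) There is no abnormal ray.*

*ii) Every process through $\mathbf z$ with principal part $(P,B)$ satisfies (F).*

*iii) In every problem (2.1)–(2.2) with the given $A$ and $K$, every optimal process through $\mathbf z$ with principal part $(P,B)$ satisfies the maximum principle.*

*If an abnormal ray exists, then (F) fails for every such process, and iii) fails for a problem with affine dynamics and convex cost.*

*Remark.* Assertion iii) concerns a class of problems. An individual problem may have multipliers although (F) fails.

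The proof rests on two lemmas. Put $V=e^{-iT\Lambda}$.

**LEMMA 3.3.** *Let $\mathcal D=\sum_{l=-1}^1V^lD_l$, where the $D_l$ are rectangular matrices over $\Psi$ with symbols $d_l$. The following are equivalent.*

*i) $\mathcal Dw_j\to0$ for some weakly null sequence of unit vectors $w_j$.*

*ii) For some $\rho\in\Omega$, the system*

$$\sum_l d_l(\rho_{k-l})\,x_{k-l}=0\qquad(k\in\mathbb Z) \tag{3.5}$$

*has a bounded nonzero solution, which satisfies (3.4) if $\rho$ is a Zoll point of order $n$.*

**Proof.** Denote the left side of (3.5) by $r_k(\rho,x)$.

*ii) implies i).* By a diagonal argument it suffices to find, for each $\epsilon>0$, a weakly null sequence with $\lim\|w_j\|>0$ and $\lim\|\mathcal Dw_j\|\le\epsilon\lim\|w_j\|$. By (a), if $\phi_j$ is a packet at $\rho'$, then $V^k\phi_j$ is a packet at $\rho'_k$.

Suppose first that $\rho$ is not a Zoll point. Put $\tilde x_k=(1-|k|/N)^+x_k$. Since $x$ is bounded and solves (3.5),

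$$\sum_k|r_k(\rho,\tilde x)|^2=O(1/N),$$

whereas $\sum_k|\tilde x_k|^2$ stays bounded away from zero as $N\to\infty$.

The map $\theta^{(2N)!}$ is not the identity near $\rho$. So there are points $\rho'$ arbitrarily close to $\rho$ for which the $\rho'_k$, $|k|\le N$, are distinct. Take a packet $\phi_j$ at such a point and put $w_j=\sum_k\tilde x_kV^k\phi_j$. By (b),

$$\|w_j\|^2\to\sum_k|\tilde x_k|^2,\qquad\|\mathcal Dw_j\|^2\to\sum_k|r_k(\rho',\tilde x)|^2 .$$

It remains to take $N$ large and then $\rho'$ close to $\rho$.

Suppose now that $\rho$ is a Zoll point of order $n$. Let $Z_n$ be the interior of the fixed point set of $\theta^n$, and let $O$ be its component containing $\rho$. On $Z_n$, the map $\theta$ is an isometry of an averaged Riemannian metric. If $\theta^k$ fixes a nonempty open subset of $O$ pointwise, it is therefore the identity on $O$. This is impossible for $0<k<n$. Hence there are $\rho'\in O$ arbitrarily close to $\rho$ with $\rho'_0,\dots,\rho'_{n-1}$ distinct.

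Take a packet $\phi_j$ at $\rho'$ and put $w_j=\sum_{k=0}^{n-1}x_kV^k\phi_j$. By (d) and (3.4),

$$x_{k+n}V^{k+n}\phi_j=x_kV^k\phi_j+o(1).$$

Consequently

$$\|w_j\|^2\to\sum_{k=0}^{n-1}|x_k|^2>0,\qquad\|\mathcal Dw_j\|^2\to\sum_{k=0}^{n-1}|r_k(\rho',x)|^2 .$$

The last sum tends to zero as $\rho'\to\rho$.

*i) implies ii).* For $I=(k,\iota)$, let $\phi_j^I$ be the $\iota$-th component of $V^{-k}w_j$, and apply (c). For each $k$, the measures $\mu_{(k,\iota)(k,\iota)}$ have masses adding up to 1. Thus

$$\mu=\sum_{I=(k,\iota)}(1+k^2)^{-1}\mu_{II}$$

is finite and nonzero. By positivity, $\mu_{IJ}=h_{IJ}\,\mu$, where $\mu$-almost everywhere

$$|h_{IJ}|^2\le h_{II}h_{JJ},\qquad\sum_{I=(k,\iota)}(1+k^2)^{-1}h_{II}=1. \tag{3.6}$$

Let $x_k^J(\rho)$ be the vector with components $h_{(k,\iota)J}(\rho)$. For every $D\in\Psi$,

$$DV^{-k}\mathcal Dw_j=\sum_lD\,(V^{l-k}D_lV^{k-l})\,V^{l-k}w_j\to0 .$$

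Pair this with $\phi_j^J$ and use (a). Since $\sigma(D)$ is an arbitrary continuous function, $x^J(\rho)$ solves (3.5) for $\mu$-almost all $\rho$.

If $\sigma(D)$ is supported in a component of $Z_n$, then (d) gives $D(V^n-i^{-\nu})V^{-k-n}w_j\to0$. So $x^J(\rho)$ satisfies (3.4) almost everywhere on $Z_n$.

These are countably many conditions. Choose $\rho$ satisfying all of them and (3.6), and then choose $J$ with $h_{JJ}(\rho)>0$. The sequence $x=x^J(\rho)$ is a nonzero solution of (3.5) with $|x_k|=O(1+|k|)$. If $\rho$ is a Zoll point, $x$ is bounded by (3.4), and we are done.

Otherwise $\rho$ lies in the set of non-Zoll points, which is compact and $\theta$-invariant. For $\epsilon>0$, let $k_\epsilon$ maximize $e^{-\epsilon|k|}|x_k|$. The sequence $x^\epsilon_k=x_{k+k_\epsilon}/|x_{k_\epsilon}|$ solves (3.5) at $\theta^{k_\epsilon}\rho$, and

$$|x^\epsilon_0|=1,\qquad|x^\epsilon_k|\le e^{\epsilon|k|}.$$

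Letting $\epsilon\to0$ along a suitable sequence, we obtain a bounded nonzero solution at a non-Zoll point. ∎

The next lemma is the usual separation of the two half-waves; compare the analysis of the control Gramian in [7].

**LEMMA 3.4.** *There are norm continuous maps $N_\pm:[0,T]\to\Psi$ with $\sigma(N_\pm(t))=\alpha_\pm(t,\cdot)$ and the following property. Let $p_j$ solve $p_j'=Ap_j-P(t)^*p_j$, with $p_j(0)=\phi_j^+e_++\phi_j^-e_-\rightharpoonup0$. Then, uniformly in $t$,*

$$p_j(t)=\sum_\pm\big(e^{\mp it\Lambda}N_\pm(t)\phi_j^\pm\big)e_\pm+o(1). \tag{3.7}$$

*Put $B_\pm(t)=e^{\pm it\Lambda}B(t)^*e_\pm e^{\mp it\Lambda}N_\pm(t)$ and $\Gamma_\pm=\int_0^TB_\pm(t)^*B_\pm(t)\,dt\in\Psi$. Then $B^*p_j\to0$ in $L^2$ if and only if $\Gamma_\pm\phi_j^\pm\to0$ for both signs. In that case $B^*p_j\to0$ uniformly.*

**Proof.** We first note that, for norm continuous $C_1,C_2$,

$$\int_0^tC_1(\tau)e^{\pm2i\tau\Lambda}C_2(\tau)\,d\tau\quad\text{is compact.} \tag{3.8}$$

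For step functions this follows from the compactness of $\Lambda^{-1}$. The general case follows by approximation.

In the basis $e_\pm$, the function $q_j=e^{-tA}p_j$ solves $q_j'=(R_d+R_o)q_j$. The diagonal part $R_d$ has entries $-e^{\pm it\Lambda}P_\pm(t)^*e^{\mp it\Lambda}$. By (a), the off-diagonal part $R_o$ has entries of the form $C(t)e^{\pm2it\Lambda}$ with $C$ norm continuous.

Let $N=\operatorname{diag}(N_+,N_-)$ solve $N'=R_dN$, $N(0)=I$. By (a), its entries lie in $\Psi$ and have the stated symbols. The difference $s_j=q_j-Nq_j(0)$ satisfies

$$s_j(t)=\int_0^t(R_d+R_o)s_j\,d\tau+\int_0^tR_oN\,q_j(0)\,d\tau .$$

The last term tends to zero for each $t$ by (3.8). It is Lipschitz in $t$ uniformly in $j$, so it tends to zero uniformly. Gronwall's lemma gives (3.7).

Hence $B^*p_j=\sum_\pm e^{\mp it\Lambda}B_\pm(t)\phi_j^\pm+o(1)$ uniformly. Applying (3.8) to the cross terms, we get

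$$\int_0^T\|B^*p_j\|^2dt=\sum_\pm\langle\Gamma_\pm\phi_j^\pm,\phi_j^\pm\rangle+o(1).$$

Since $\Gamma_\pm\ge0$, this proves the equivalence. Finally, the functions $\|B_\pm(\cdot)\phi_j^\pm\|$ are equicontinuous, so their convergence to zero in $L^2$ implies uniform convergence. ∎

**Proof of Theorem 3.2.** Define

$$\mathcal D(\phi^+,\phi^-,\zeta)=\begin{pmatrix}\phi^+e_++\phi^-e_-+G_0^*\zeta\\ (VN_+(T)\phi^+)e_++(V^{-1}N_-(T)\phi^-)e_--G_1^*\zeta\\ \Gamma_+\phi^+\\ \Gamma_-\phi^-\end{pmatrix}.$$

We have

$$\sigma(\Gamma_\pm)(\rho)=\int_0^T|\alpha_\pm(t,\rho)|^2\,\big|\sigma(B(t))(\Phi^{\pm t}\rho)^*e_\pm\big|^2dt,$$

and $\alpha_\pm$ never vanishes. So for this operator, (3.5) is equivalent to (3.1)–(3.3).

Given a singular sequence, write $p_{\zeta_j}(0)=\phi_j^+e_++\phi_j^-e_-$. Lemma 3.4 gives $\mathcal D(\phi_j^+,\phi_j^-,\zeta_j)\to0$.

Conversely, suppose that $\mathcal D$ tends to zero along a weakly null sequence of unit vectors $(\phi_j^+,\phi_j^-,\zeta_j)$. The first row shows that $\liminf\|\zeta_j\|>0$. Let $p_j$ be as in Lemma 3.4. The second row gives $p_j(T)-G_1^*\zeta_j\to0$, so $p_j-p_{\zeta_j}\to0$ uniformly. The first row and the last two rows then give (2.4). Since the data are real, the real or imaginary parts of a subsequence yield a singular sequence after normalization.

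By Lemma 3.3, a singular sequence therefore exists if and only if an abnormal ray exists.

If there is no abnormal ray, Proposition 2.3 gives ii). By Theorem 2.1, ii) implies iii). If there is an abnormal ray, then (F) fails by Proposition 2.3. Moreover, the last assertion of Lemma 3.4 allows us to apply Proposition 2.4, so iii) fails too. ∎

## 4. Optimal periodic control and other two-point problems

Consider the equation

$$v_{tt}-\Delta v=F(t,x,v,v_t,\nabla v)+b(t,x)u,\qquad u(t)\in U\subset H^s(M), \tag{4.1}$$

where $F$ and $b$ are smooth, $U$ is bounded and $\overline{co}\,U$ has interior. In the variable $y=(\Lambda^{s+1}v,\Lambda^sv_t)$ it takes the form (2.2). The assumptions of Section 2 hold in each of two cases:

- $s=0$, $F=F(t,x,v)$ and $F_v$ is bounded;
- $s>d/2$, and the nonlinearity is cut off for large $\|y\|$.

Let $a(t,x)$ and $X(t,x)$ be the derivatives of $F$ with respect to $v_t$ and $\nabla v$ along a process not affected by the cut-off. The terms of order zero are compact, so the principal part is

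$$P=\begin{pmatrix}0&0\\ \Lambda^sX\cdot\nabla\Lambda^{-s-1}&\Lambda^sa\Lambda^{-s}\end{pmatrix},\qquad B=\begin{pmatrix}0\\ \Lambda^sb\Lambda^{-s}\end{pmatrix}. \tag{4.2}$$

Approximating the coefficients by smooth ones shows that the entries lie in $\Psi$. At $(x,\xi)\in\Omega$ we find

$$\sigma(P_\pm)=\tfrac12\big(a\mp\langle X,\xi\rangle\big),\qquad\sigma(B)^*e_\pm=\mp ib/\sqrt2. \tag{4.3}$$

We say that the maximum principle is *valid* when assertion iii) of Theorem 3.2 holds for (4.2). By that theorem, this is the same as (F).

Extend $a,X,b$ from $[0,T)$ to $\mathbb R$ with period $T$. For a unit speed geodesic $c:\mathbb R\to M$, set

$$\beta_c(t)=\int_0^t\big(a(\tau,c(\tau))-\langle X(\tau,c(\tau)),\dot c(\tau)\rangle\big)\,d\tau .$$

**THEOREM 4.1.** *For the constraint $y(0)=y(T)$, the maximum principle is valid if and only if every unit speed geodesic $c$ has at least one of the following properties.*

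*i) $b(t,c(t))\ne0$ for some $t\in\mathbb R$.*

*ii) $\inf_{t\in\mathbb R}\beta_c(t)=-\infty$.*

*iii) For some $n\ge1$, the map $\Phi^{nT}$ is the identity near $\dot c(0)$, and $\nu(nT,\dot c(0))$ is not divisible by 4.*

**COROLLARY 4.2.** *In Theorem 4.1, let $a=0$, $X=0$ and $b=b(x)$, and put $\omega=\{b\neq0\}$.*

*i) If every geodesic meets $\omega$, the maximum principle is valid for every $T>0$.*

*ii) If some geodesic avoids $\omega$, it can be valid only when this geodesic is closed and $T$ is a rational multiple of its length. If in addition $M$ has no conjugate points, it is valid for no $T$.*

*iii) Let $M$ be the unit sphere $S^d$, $d\ge2$, and let $\omega$ miss a great circle. Then it is valid exactly when $d$ is even and $T=2\pi p/q$ with $p,q$ coprime and $p$ odd.*

**Proof of Theorem 4.1.** Here $G_0=-I$ and $G_1=I$. Let $\dot c(0)=\rho$ and $\check c(t)=c(-t)$. Equation (3.1) determines $\zeta_k$. By (4.3), equation (3.2) becomes

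$$p_k^+=e^{-\beta_c(kT)/2}p_0^+,\qquad p_{-k}^-=e^{-\beta_{\check c}(kT)/2}p_0^- .$$

The two components are independent, and reversing the geodesic exchanges them. Reversal preserves Zoll points and their orders. By the Morse index theorem it also preserves $\nu$ over a period. So it suffices to consider $p_0^+=1$ and $p_0^-=0$.

Then (3.3) holds exactly when i) fails, and the sequence is bounded exactly when ii) fails. This settles the case of a non-Zoll point.

At a Zoll point of order $n$, we have $\beta_c(t+nT)=\beta_c(t)+\beta_c(nT)$. A bounded sequence $p_k^+$ is therefore $n$-periodic, and (3.4) holds exactly when 4 divides $\nu(nT,\rho)$. Since $\nu(jnT,\rho)=j\,\nu(nT,\rho)$, this is the negation of iii). Theorem 3.2 completes the proof. ∎

**Proof of Corollary 4.2.** Here $\beta_c=0$, which gives the first two assertions. On the sphere, $\Phi^\tau$ is locally the identity only for $\tau\in2\pi\mathbb Z$, and $\nu(2\pi p,\rho)=2p(d-1)$. This gives the third. ∎

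*Remark.* Suppose that $\omega\ne\emptyset$ and that the principle is not valid in Corollary 4.2. Then it already fails for the equation $v_{tt}-\Delta v+v=b(x)u$, with $U$ a ball and a convex cost. Indeed, take $\mathbf z=0$ in Proposition 2.4. The operator $C$ served only to make $L$ injective. Without it, $L\zeta=0$ implies $B^*e^{tA}\zeta=0$ for all real $t$, by periodicity. Each spectral component of $\zeta$ then comes from an eigenfunction vanishing on $\omega$, and is zero by unique continuation.

We end with three other constraints. In each of them $a=0$ and $X=0$.

**EXAMPLE 4.3 (fixed ends).** If $y(0)$ and $y(T)$ are prescribed, (3.1) and (3.2) only determine $\zeta_k$. An abnormal ray exists exactly when $b(t,c(t))=0$ on $[0,T]$ for some geodesic $c$. We recover the geometric control condition in time $T$, in agreement with [18].

**EXAMPLE 4.4 (prescribed positions).** Let $v(0)$ and $v(T)$ be prescribed, let the velocities be free, and let $b=b(x)$. Equations (3.1) and (3.2) reduce to $p_k^+=p_k^-$ and $p^+_{k-1}=p^-_{k+1}$, so the sequence is 2-periodic. For a nonzero solution, (3.3) means that the whole geodesic avoids $\omega$.

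At a Zoll point of order $n$, condition (3.4) can be met exactly when 4 divides $\nu(\operatorname{lcm}(2,n)T,\rho)$. Hence the maximum principle is valid if and only if it is valid for the periodic problem with period $2T$.

**EXAMPLE 4.5 (a Cantor set of failures).** Let $M=\mathbb R/2\pi\mathbb Z$, let $T/2\pi$ be irrational, and let $B=0$, as happens with finitely many actuators. For real $\kappa\neq0$ and $\mathcal E$, impose

$$v_t(0,x)=0,\qquad 2v(T,x)=(\mathcal E-2\kappa\cos x)\,v(0,x).$$

Let $\chi_k$ be the component of $\zeta_k$ attached to the second condition. Equation (3.2) gives $p^+_{k-1}=p^-_{k+1}=\sqrt2\,\chi_k$, and (3.1) becomes the almost Mathieu equation

$$\chi_{k+1}+\chi_{k-1}+2\kappa\cos(x+kT)\,\chi_k=\mathcal E\chi_k .$$

There are no Zoll points. It is classical that this equation has a bounded nonzero solution for some $x$ exactly when $\mathcal E$ lies in the spectrum of the almost Mathieu operator. That spectrum is a Cantor set by the theorem of Avila and Jitomirskaya [2]. So the maximum principle is valid precisely for $\mathcal E$ outside this Cantor set.
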